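\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Calibrated Forecasts: What Must Be Remembered}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A forecaster recalls only the weather of $s$ days ago, for $s$ in a given set
of lags. We show by a minimax argument that calibration can be guaranteed when
the lags are the squares, or the cubes. More generally, the values of a
polynomial suffice if and only if it has a root modulo every integer, and the
primes shifted by $b$ suffice if and only if $b=\pm1$. The lags must always
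form a van der Corput set, but this is not enough: with some lags one can match
the Brier score of the best constant forecast, and yet one cannot be
calibrated.
\end{abstract}

A weather forecaster is \emph{calibrated} if it rains on about $30\%$ of the
days on which she announces $30\%$, and likewise for each of her other
forecasts. Foster and Vohra (1998) showed that by randomizing she can bring
this about whatever the weather does. Hart (2025) derives this from the minimax
theorem, and obtains an error of $1/N$ in $N^{3}$ periods. Following Qiao and
Valiant (2021) and Dagan et al.\ (2025), the best exponent has been
characterized by Noarov (2026) and Zou (2026).

The forecaster thus needs to know nothing about the weather. What does she need
to \emph{remember}? The minimax proof uses perfect recall twice. It makes the
errors of an informed forecaster add up to a martingale, and, through Kuhn's
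(1953) theorem, it turns a mixed strategy into a day-by-day procedure. A long
window of consecutive days is known to be a good substitute for the whole past
(Lehrer and Solan 2009; Foster and Hart 2018). Here we allow the record to have
arbitrary gaps. A set $S$ of positive integers, the \emph{lags}, is given, and
on day $t$ the forecaster sees the weather of the days $t-s$ for $s\in S$, and
nothing else.\footnote{One may think of a different forecaster each day, who
receives reports from some of the earlier days. Past forecasts are left out of
the record because they can carry messages; see Remark (d).}

Some lags are clearly useless. Let $S$ be the odd numbers, and let the
rainmaker toss two coins, one deciding the weather of all even days and the
other that of all odd days. The forecaster learns nothing about the day she is
forecasting. Her honest forecast is $50\%$, which is far from calibrated when
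the coins agree. Thus even the premise of the minimax argument, that one who
knows the rainmaker's strategy can be calibrated, needs a new reason. Nor can
one always find a subsequence of days on which recall is perfect. When $S$ is
the set of cubes there are not even three such days, because $x^3+y^3=z^3$ has
no solution in positive integers.

Nevertheless, the cubes suffice. The idea is as follows. Suppose that the
weather is a known stationary process. Split it into a \emph{seasonal} part,
which is a limit of periodic patterns, and a remainder. Announcing the seasonal
part is calibrated, because it is the frequency of rain on the days that have
the same place in the cycle as today. It can also be read off the record. The
lags $(qn)^{3}$ lead back to days that have the same place as today in a cycle
of length $q$, and, by Weyl's equidistribution theorem, averaging over these
days removes the remainder. The right $q$ depends on the process, and a minimax
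theorem disposes of this dependence.

We will turn this into a sufficient condition on the Fourier transforms that
vanish on $S$, and then prove two necessary conditions of the same kind.
Together they settle the polynomial and the prime lags. The first necessary
condition is a familiar one in number theory, and for these lags it is the only
obstacle. Our main negative result is that in general there is another: with
imperfect recall, calibration is strictly harder than forecasting as accurately
as the long-run frequency of rain.

\bigskip

We turn to the formal statements. On day $t=1,2,\dots$ the \emph{weather} is
$a_t\in\{0,1\}$, where $1$ stands for rain, and the \emph{forecast} $c_t$ lies
in a finite set $D\subset[0,1]$ of the forecaster's choice.\footnote{Finiteness
is no restriction: rounding arbitrary forecasts to a grid of mesh $\eta$ only
merges groups of days, and raises $K_T$ by at most $\eta$.} The
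\emph{calibration score} is
\[
K_T:=\frac1T\sum_{d\in D}|G(d)|,\qquad\text{where}\quad
G(d):=\sum_{t=1}^T\one_{c_t=d}\,(a_t-d).
\]
A pure strategy of the forecaster gives $c_t$ as a function of $t$ and
$(a_{t-s})_{s\in S,\,s<t}$. We call $S$ \emph{calibrating} if for every
$\varepsilon>0$ there are a horizon $T$ and a mixed strategy such that
$\E[K_T]\le\varepsilon$ for every fixed weather sequence.

This definition asks for little: the forecaster has a calendar, she may
correlate her randomizations across days, and the rainmaker does not react. At
the other extreme is a \emph{rule} $\pi$. It consists of a finite set
$F\subset S$ and a map that assigns to $(a_{t-s})_{s\in F}$ a probability
distribution $(\pi_d)_{d\in D}$. The same map is used every day, with a fresh
randomization, and the days before day $1$ count as dry.

Let $P$ be a stationary probability measure on $\{0,1\}^{\Z}$, not necessarily
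ergodic, and let $\mathcal I$ be the $\sigma$-field of shift-invariant events.
Put $g_d:=\pi_d((a_{-s})_{s\in F})\,(a_0-d)$, and define the \emph{long-run
score} of $\pi$ against $P$ and the \emph{bias} of $\pi$ by
\[
\kappa(\pi,P):=\sum_{d\in D}\E_P\big|\E_P[g_d\mid\mathcal I]\big|,\qquad
\beta(\pi):=\sup_P\sum_{d\in D}\big|\E_P[g_d]\big|.
\]
Thus, for every stationary $P$ and every $\varphi:D\to[-1,1]$, the forecast $c$
of day $0$ satisfies
\begin{equation}
\big|\E[\varphi(c)(a_0-c)]\big|\le\beta(\pi).\label{eq:test}
\end{equation}

The following does the work of both the minimax theorem and Kuhn's theorem.

\begin{theorem}[Minimax]\label{th:mm}
The following are equivalent:

\textbf{(i)} for every $\varepsilon>0$ and every stationary $P$ there is a rule
with $\kappa(\pi,P)\le\varepsilon$;

\textbf{(ii)} for every $\varepsilon>0$ there is a rule with
$\beta(\pi)\le\varepsilon$;

\textbf{(iii)} $S$ is calibrating.

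\noindent Moreover, against every rainmaker, even one who recalls all past
weather and forecasts, a rule whose lags are at most $L$ guarantees
\begin{equation}
\E[K_T]\le\beta(\pi)+\frac{2L}{T}+\Big(\frac{|D|}{T}\Big)^{1/2}
\quad\text{and}\quad\limsup_{T\to\infty}K_T\le\beta(\pi)\ \text{ a.s.}
\label{eq:guarantee}
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi_{d,t}$ be the probability that the rule gives to $d$ on day $t$, and
put $\widetilde G(d):=\sum_{t\le T}\pi_{d,t}(a_t-d)$. Repeating
$a_1,\dots,a_T$ periodically, with a uniformly random phase, yields a stationary
process, and changes the record only on the first $L$ days. Therefore, for
every weather sequence,
\begin{equation}
\frac1T\sum_d|\widetilde G(d)|\le\beta(\pi)+\frac{2L}{T}.\label{eq:path}
\end{equation}
The rainmaker chooses $a_t$ without seeing $c_t$, so $G(d)-\widetilde G(d)$ is
a sum of bounded martingale differences, with second moment at most
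$\sum_t\E[\pi_{d,t}]$. These bounds add up to $T$. The Cauchy--Schwarz
inequality, used as in Hart (2025), and the strong law for martingales now give
(\ref{eq:guarantee}). In particular, (ii) implies (iii).

Assume (iii), and take a mixed strategy that guarantees $\varepsilon$ at the
horizon $T$. Consider the rule that draws $u$ uniformly from $\{1,\dots,T\}$,
draws a pure strategy, and treats today as day $u$. By stationarity,
$\E_P[g_d]=\E[G(d)]/T$, where on the right the mixed strategy plays against
weather drawn from $P$. Hence $\beta(\pi)\le\varepsilon$, which is (ii).

Let $U$ denote composition with the shift. By the ergodic theorem and
subadditivity,
\[
\kappa(\pi,P)=\lim_{T}\frac1T\sum_d\E_P\Big|\sum_{t\le T}U^tg_d\Big|
=\inf_{T}\frac1T\sum_d\E_P\Big|\sum_{t\le T}U^tg_d\Big|.
\]
With (\ref{eq:path}) this gives $\kappa(\pi,P)\le\beta(\pi)$, and so (ii)
implies (i). It also shows that $\kappa$ is affine and upper semicontinuous in
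$P$, which ranges over a convex and weak$^*$ compact set. The rules form a
convex set (mix the maps, and take the unions of the sets $F$ and of the sets
$D$), on which $\kappa$ is convex. These are the hypotheses of Fan's (1953)
minimax theorem, whose conclusion is
$\inf_\pi\sup_P\kappa=\sup_P\inf_\pi\kappa$. Since
$\beta(\pi)\le\sup_P\kappa(\pi,P)$, we get (ii) from (i).
\end{proof}

Write $\T:=\mathbb R/\Z$ and $e(\theta):=\exp(2\pi i\theta)$, and let
$\|\theta\|$ be the distance from $\theta$ to the nearest integer. All measures
on $\T$ are finite, and the \emph{transform} of a measure $\nu$ is
$\widehat\nu(s):=\int e(-s\theta)\,d\nu(\theta)$. As in Kakade and Foster
(2008), \emph{rounding} $z\in[0,1]$ means announcing
$d\in\{0,1/N,\dots,1\}$ with probability $\rho_d(z):=\max\{0,1-N|z-d|\}$. We
have
\begin{equation}
\sum_d\rho_d(z)\,|z-d|\le\frac1N\quad\text{and}\quad
\sum_d|\rho_d(z)-\rho_d(y)|\le2N|z-y|.\label{eq:round}
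\end{equation}

\begin{theorem}[Calibration]\label{th:cal}
Assume that there is a countable subgroup $\Lambda$ of $\T$ such that
$\nu(\Lambda)=0$ for every complex measure $\nu$ whose transform vanishes on
$S$. Then $S$ is calibrating.
\end{theorem}

\begin{proof}
We verify the premise (i).\footnote{Splitting off the eigenfunctions is the
device of Furstenberg (1977) and of Kamae and Mend\`es France (1978).} Fix a
stationary $P$. Let $H\subset L^2(P)$ be the closed span of the eigenfunctions
of $U$ with eigenvalues $e(\lambda)$, $\lambda\in\Lambda$. The modulus of an
eigenfunction is invariant, so by truncation the bounded ones already span $H$.
They are closed under products and conjugation, because $\Lambda$ is a group.
Hence $H=L^2(\mathcal K)$ for a $\sigma$-field $\mathcal K\supset\mathcal I$.
The seasonal part of the weather is the projection of $a_0$ on $H$, namely,
$Y:=\E[a_0\mid\mathcal K]\in[0,1]$.

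The spectral theorem identifies the closed span of the variables $a_t$ with
$L^2(\sigma)$, for a positive measure $\sigma$ on $\T$, in such a way that $a_t$
corresponds to $e(t\theta)$ and $Y$ to $\one_\Lambda$. Let $f\in L^2(\sigma)$
be orthogonal to $e(-s\theta)$ for all $s\in S$. Then the transform of
$\bar f\sigma$ vanishes on $S$, and so by assumption $f$ is orthogonal to
$\one_\Lambda$. It follows that $Y$ lies in the closed span of
$(a_{-s})_{s\in S}$. Taking the real part of a finite linear combination and
clipping it to $[0,1]$, we get a function $Z$ of finitely many recalled days
with $\E|Z-Y|\le1/N^2$.

Let $\pi$ be the rule that rounds $Z$. Since $\mathcal I\subset\mathcal K$,
\[
\E[\rho_d(Y)(a_0-d)\mid\mathcal I]=\E[\rho_d(Y)(Y-d)\mid\mathcal I],
\]
and so (\ref{eq:round}) gives $\kappa(\pi,P)\le1/N+2N\,\E|Z-Y|\le3/N$.
\end{proof}

We come to the rainmaker's side. The set $S$ is a \emph{van der Corput set} if
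$\nu(\{0\})=0$ for every \emph{positive} measure $\nu$ whose transform vanishes
on $S$ (Kamae and Mend\`es France 1978; Ruzsa 1984). We write $S-S$ for the set
of all differences of lags, zero included. These are the distances between the
days that the forecaster sees.

\begin{theorem}[Obstacles]\label{th:no}
Let $S$ be calibrating. Then:

\textbf{(i)} $S$ is a van der Corput set;

\textbf{(ii)} there is no real signed measure $\nu$ with $\widehat\nu=1$ on $S$
and $\widehat\nu=0$ on $S-S$.
\end{theorem}

When (i) fails, the rainmaker can make the record independent of today's
weather while the long-run frequency of rain is random. When (ii) fails, the
record may well be informative. However, there are then two processes under
which it looks the same and is informative to different degrees, and no degree
of confidence is right for both.

\medskip

\begin{proof}
In each case we bound $\beta\equiv\beta(\pi)$ away from zero, uniformly over
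all rules, and apply Theorem \ref{th:mm}. We may take $\nu$ to be symmetric, by
averaging it with its reflection.

(i) Let $\nu$ be a probability measure with $\widehat\nu=0$ on $S$ and
$\delta:=\nu(\{0\})>0$. Let $X$ be the centered stationary Gaussian process with
covariance $\widehat\nu$, and put $a_t:=\one_{X_t>0}$. Then $a_0$ is a fair coin
that is independent of the record, and so $\E[(a_0-c)^2]\ge1/4$.

Write $X_t=\sqrt\delta\,\xi+X'_t$, where $\xi$ is standard normal and $X'$ is an
independent stationary Gaussian process. Given $\xi$, the weather is
stationary, with a probability of rain $q=q(\xi)$ that is not constant in
$\xi$. Use the identity
\[
(a_0-q)^2=(a_0-c)^2+(c-q)^2+2(c-q)(a_0-c),
\]
and apply (\ref{eq:test}) given $\xi$, with $\varphi(c)=c-q$. We get
\[
\E[(a_0-c)^2]\le\E[q(1-q)]+2\beta=\tfrac14-\operatorname{Var}(q)+2\beta,
\]
and hence $\beta\ge\operatorname{Var}(q)/2$.

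(ii) By (i), $S$ is not empty. Let $\nu=\nu_+-\nu_-$ be the Jordan
decomposition, and let $X^+$ and $X^-$ be centered stationary Gaussian processes
with covariances $\widehat\nu_+$ and $\widehat\nu_-$. These covariances agree on
$S-S$. Therefore $X_0^+$ and $X_0^-$ have the same law, and so do the two
vectors $V^\pm:=(X^\pm_{-s})_{s\in F}$.

Fix a smooth function $h:\mathbb R\to[0,1]$ with bounded derivative and with
$h(x)=x$ on $[1/8,7/8]$. For $q\in[1/4,3/4]$ and $\lambda\in(0,1]$, let it rain
on day $t$ with probability $h(q+\lambda X^\pm_t)$, independently across days
given $X^\pm$. This defines two stationary processes. In both of them,
replacing $h(q+\lambda X_0^\pm)$ with $q+\lambda X_0^\pm$ causes an expected
error of at most
\[
\tau:=\E\big[(1+\lambda|X_0^+|)\,\one_{\lambda|X_0^+|>1/8}\big],
\]
which is $o(\lambda^2)$ as $\lambda\to0$ and does not depend on the rule.

For $x\in\mathbb R^F$, let $f(x)$ be the expected forecast when it rains on the
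recalled days independently with probabilities $h(x_s)$. This is a smooth
function with values in $[0,1]$ and bounded gradient. Put
$m(q):=\E[f(q\one+\lambda V^\pm)]$, where $\one$ is the vector of ones. Neither
$m(q)$ nor $\E[c^2]$ depends on the sign. Taking $\varphi=1$ and then
$\varphi(c)=c$ in (\ref{eq:test}) gives
\begin{gather}
|m(q)-q|\le\beta+\tau,\label{eq:mean}\\
\big|\,q\,m(q)+\lambda\,\E[X_0^\pm f(q\one+\lambda V^\pm)]-\E[c^2]\,\big|
\le\beta+\tau.\label{eq:slope}
\end{gather}
By Gaussian integration by parts,
\[
\E[X_0^\pm f(q\one+\lambda V^\pm)]
=\lambda\sum_{s\in F}\widehat\nu_\pm(s)\,\E[\partial_sf(q\one+\lambda V^\pm)].
\]
Since $\widehat\nu_+-\widehat\nu_-=1$ on $F$, the two signs give values that
differ by $\lambda m'(q)$. Thus (\ref{eq:slope}) yields
$\lambda^2|m'(q)|\le2(\beta+\tau)$: the mean forecast can hardly respond to
$q$. But by (\ref{eq:mean}) it must follow $q$, and so
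\[
\tfrac12-2(\beta+\tau)\le m(\tfrac34)-m(\tfrac14)\le(\beta+\tau)/\lambda^2.
\]
Hence $\beta\ge\lambda^2/6-\tau$, which is positive for small $\lambda$.
\end{proof}

For sets that are well distributed, Theorems \ref{th:cal} and \ref{th:no}(i)
meet. Call $S=\{s_1<s_2<\cdots\}$ \emph{regular} if the averages
$(1/n)\sum_{i\le n}e(s_i\theta)$ converge for every $\theta$, and the limit is
zero outside some countable subgroup $\Lambda$ of $\T$. A \emph{Bohr set} over
$\Lambda$ is a set
\[
B(\Gamma,\delta):=\{s\in\Z:\|s\theta\|<\delta\text{ for all }\theta\in\Gamma\},
\]
where $\Gamma\subset\Lambda$ is finite and $0<\delta\le1/2$. Densities below
are relative to $S$.

\begin{theorem}[Classification]\label{th:class}
Let $S$ be regular. Then all its subsets of density one are calibrating if and
only if every Bohr set over $\Lambda$ contains a subset of $S$ of positive upper
density. Furthermore:

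\textbf{(i)} Let $p$ be a nonconstant integer polynomial with positive leading
coefficient. The positive values among $p(1),p(2),\dots$ are calibrating if and
only if $p$ has a root modulo every positive integer.

\textbf{(ii)} Let $b$ be an integer. The positive numbers of the form
$\text{prime}+b$ are calibrating if and only if $b=\pm1$.

\textbf{(iii)} The numbers $\lfloor n^\alpha\rfloor$ are calibrating for every
real $\alpha\ge1$.
\end{theorem}

\begin{proof}
Put $u(s):=\prod_{\theta\in\Gamma}\max\{0,1-\|s\theta\|/\delta\}$. The triangle
function on $\T$ has nonnegative and summable Fourier coefficients, and its
mean is $\delta$. Hence $u$ is the transform of a probability measure on
$\Lambda$ that has an atom at $0$. Since $u$ vanishes outside
$B(\Gamma,\delta)$, Theorem \ref{th:no}(i) shows that a set that misses a Bohr
set is not calibrating. This proves the ``only if'' part.

Conversely, assume the density condition, and let $\widehat\nu$ vanish on a
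subset of density one. By regularity and the absolutely convergent expansion of
$u$, the limit
\[
w(\theta):=\lim_n\frac1n\sum_{i\le n}u(s_i)\,e(-s_i\theta)
\]
exists everywhere and is zero outside $\Lambda$. By bounded convergence,
$\int w\,d\nu=0$. We have $w(0)>0$, because $u\ge2^{-|\Gamma|}$ on
$B(\Gamma,\delta/2)$. The function $w/w(0)$ is bounded by $1$, and on $\Gamma$
it is within $2\pi\delta$ of $1$. Letting $\Gamma$ increase to $\Lambda$ and
$\delta\to0$ gives $\nu(\Lambda)=0$, and Theorem \ref{th:cal} applies.

The sets in (i) and (ii) are regular with $\Lambda=\mathbb Q/\Z$. Indeed, at
irrational $\theta$ the averages tend to zero by the theorems of Weyl (1916)
and Vinogradov (1954), and at rational $\theta$ they converge by periodicity and
by the prime number theorem in progressions, respectively. Every Bohr set over
$\mathbb Q/\Z$ contains some $q\Z$, and $q\Z$ is itself such a Bohr set. The
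values of $p$ have positive density in $q\Z$ if $p$ has a root modulo $q$, and
miss $q\Z$ otherwise. The shifted primes have positive density in every $q\Z$
when $b=\pm1$; they miss $4\Z$ when $b=0$, and $3|b|\Z$ when $|b|\ge2$.

In (iii), integer $\alpha$ is covered by (i). For the other values of $\alpha$
the averages tend to zero at every $\theta\ne0$ (see Boshernitzan et al.\
2005), and we take $\Lambda=\{0\}$.
\end{proof}

For example, the lags $n^2-1$ are calibrating and the lags $n^2+1$ are not.

One may now suspect that every van der Corput set is calibrating. This is
false, even when a plain average of recalled days forecasts as well as one who
knows the frequency of rain in advance.

\begin{theorem}[Separation]\label{th:sep}
There is a van der Corput set $S$ that is not calibrating. Moreover, for every
$\varepsilon>0$ it has a finite subset $F$ such that the forecasts
$c_t:=\avg_{s\in F}a_{t-s}$ satisfy
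\[
\frac1T\sum_{t=1}^T(a_t-c_t)^2\le\min_{q}\frac1T\sum_{t=1}^T(a_t-q)^2+\varepsilon
\]
for all large $T$ and all weather sequences.
\end{theorem}

The theorem is a consequence of the next proposition.\footnote{Integers whose
digits lie on a Hamming sphere are a familiar source of counterexamples in the
theory of recurrence (K\v{r}\'{\i}\v{z} 1987), and the random thinning is that
of Alon and Roichman (1994). Bourgain (1987) separated the van der Corput sets
from the larger class of sets of recurrence.}

\begin{proposition}\label{p:sep}
There are finite sets $S_k$ of positive integers, $k\ge k_0$, with union $S$,
such that:

\textbf{(i)} the functions $w_k(\theta):=\avg_{s\in S_k}e(-s\theta)$ satisfy
$\limsup_k\sup_\theta|1-w_k(\theta)|\le1$;

\textbf{(ii)} there is a real signed measure $\nu$ with $\widehat\nu=1$ on $S$
and $\widehat\nu=0$ on $S-S$.
\end{proposition}

Indeed, by (ii) and Theorem \ref{th:no}(ii), $S$ is not calibrating. By (i),
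$\operatorname{Re}w_k\ge-o(1)$ uniformly, and $w_k(0)=1$. A positive measure
$\mu$ whose transform vanishes on $S$ thus satisfies
$0=\int\operatorname{Re}w_k\,d\mu\ge\mu(\{0\})-o(1)$, and so $S$ is a van der
Corput set. Finally, take $F=S_k$ and $q\in[0,1]$, and put $x_t:=a_t-q$ for
$1\le t\le T$ and $x_t:=0$ otherwise. For $\max F<t\le T$ we have
$a_t-c_t=x_t-\avg_{s\in F}x_{t-s}$. Parseval's identity therefore gives
\[
\sum_{t\le T}(a_t-c_t)^2\le\sup_\theta|1-w_k(\theta)|^2\sum_{t\le T}(a_t-q)^2
+\max F,
\]
which is the required inequality when first $k$ and then $T$ is large.

\medskip

\begin{proof}[Proof of Proposition \ref{p:sep}]
Put $B_j:=2^{j^2}$. For a given $k$ put $n:=4^k$, $J_k:=\{n+1,\dots,2n\}$, and
$\eta:=n^{-1/2}$. Consider the random positive integer
\begin{equation}
s:=I\,B_{2n+1}+\sum_{j\in A}\pm B_j,\label{eq:lag}
\end{equation}
where $A$ is a uniform subset of $J_k$ of size $n/4$, the signs are fair,
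$\mathbb P[I=i]=\eta(1-\eta)^{i-1}$ for $i\ge1$, and all these choices are
independent. The set $S_k$ will consist of $n^3$ independent draws of $s$.

We first bound the mean of $e(-s\theta)$. It equals $\gamma\psi$, where
\[
\gamma:=\frac{\eta z}{1-(1-\eta)z},\qquad z:=e(-B_{2n+1}\theta),\qquad
\psi:=\E\prod_{j\in A}\cos(2\pi B_j\theta).
\]
We have $|\gamma|\le1$. Also $|1-\gamma|\le(1-\eta)^{-1/2}$, because
$1-\gamma=(1-z)/(1-(1-\eta)z)$ and $|1-(1-\eta)z|^2=\eta^2+(1-\eta)|1-z|^2$.

We claim that $\psi\ge-o(1)$ as $k\to\infty$, uniformly in $\theta$. As $\psi$
is multilinear in the cosines, it suffices to bound $\E[(-1)^{|A\cap H|}]$ from
below for $H\subset J_k$. Since $|A|$ is even we may assume that $|H|\le n/2$.
Fix $r$. If $|H|<r$, the expectation tends to $2^{-|H|}>0$. If $|H|\ge r$, pair
$r$ elements of $H$ with $r$ distinct elements of $J_k\setminus H$. When $A$
splits some pair, exchanging the two elements of the first such pair reverses
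the sign and preserves the probability. The expectation is thus at most, in
absolute value, the probability that no pair is split, which tends to
$(5/8)^r$. Since $r$ is arbitrary, the claim follows. For $\psi\in[0,1]$ we have
$|1-\gamma\psi|\le(1-\psi)+\psi|1-\gamma|$, and so altogether
\begin{equation}
\sup_\theta\big|1-\E[e(-s\theta)]\big|\le1+o(1).\label{eq:disc}
\end{equation}

With probability tending to one, the $n^3$ draws have three properties. First,
each of them has $I\le n$; this fails with probability at most
$n^3e^{-\sqrt n}$. Second, the sets $A$ and $A'$ of any two draws satisfy
\begin{equation}
\Big|\frac{16\,|A\cap A'|}{n}-1\Big|\le n^{-1/3};\label{eq:overlap}
\end{equation}
for a given pair this fails with probability at most $2\exp(-n^{1/3}/32)$, by
Hoeffding's inequality for sampling without replacement. In particular, the
draws are distinct. Third,
$\sup_\theta|w_k(\theta)-\E[e(-s\theta)]|\le2n^{-1/4}$. Indeed, under the first
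property both functions have Lipschitz constants $\exp(O(n^2))$, so it is
enough to obtain the bound $n^{-1/4}$ on a fixed grid of $\exp(O(n^2))$ points.
By Hoeffding's inequality it fails at a given point with probability
$\exp(-\Omega(n^{5/2}))$. Take $k_0$ large, and fix draws with these three
properties for each $k\ge k_0$. Then (\ref{eq:disc}) gives (i).

We turn to (ii). Let $E$ be the set of differences of elements of $S\cup\{0\}$.
By (\ref{eq:lag}), each $x\in E$ has an expansion $x=\sum_jx_jB_j$ with integer
digits $|x_j|\le j$, which vanish for $j\le4^{k_0}$. The digits below $j$
contribute at most
\begin{equation}
2jB_{j-1}=4j\,4^{-j}B_j\label{eq:digits}
\end{equation}
in absolute value, and so the expansion is unique. For $x\in E$ put
\[
u_k(x):=\avg_{j\in J_k}(-1)^{x_j}\quad\text{and}\quad u(x):=\prod_ku_k(x);
\]
at most two of the factors differ from $1$. Then $u=1/2$ on $S$, and $u=1/4$ on
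differences of lags from two different sets $S_k$. On the difference of two
distinct lags from the same $S_k$ we have $u=4|A\cap A'|/n$.

We claim that $u$ agrees on $E$ with the transform of a real measure. The
function $v_k(x):=\avg_{j\in J_k}\cos(\pi x/B_j)$ is the transform of a
probability measure, and it has period $P_k:=B_{4n+1}$. In $\cos(\pi x/B_j)$ the
digits above $j$ have no effect, and so (\ref{eq:digits}) gives
$|v_k-u_k|\le2^{-n}$ on $E$. Let $E_k$ be the set of differences of elements of
$\{0\}\cup S_{k_0}\cup\dots\cup S_k$. It has at most $4n^6$ elements, and they
are distinct modulo $P_k$. All later lags are multiples of $P_k$, so each
$x\in E$ is congruent to some $y\in E_k$ with $u_k(y)=u_k(x)$. Therefore the
function
\[
v_k(x)+\sum_{y\in E_k}\big(u_k(y)-v_k(y)\big)\,\one_{x\equiv y\ (\mathrm{mod}\ P_k)}
\]
equals $u_k$ on $E$. It is real and even, and the indicator of a residue class
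is the transform of a measure of total variation one. So it is the transform of
a real measure $\mu_k$ of total variation at most $1+4n^62^{-n}$. The product of
these bounds over $k$ converges. The convolutions $\mu_{k_0}*\dots*\mu_k$ thus
have a weak$^*$ limit point $\mu$, and $\widehat\mu=u$ on $E$, as claimed.

Let $\delta_0$ be the unit mass at $0$, and let $\nu_0$ be the $21$st
convolution power of $4\mu-\delta_0$, so that $\widehat\nu_0=(4u-1)^{21}$ on
$E$. This equals $1$ on $S$, and $0$ on differences of lags from different sets
$S_k$. By (\ref{eq:overlap}), it is at most $n^{-7}$ in absolute value on the
nonzero differences within $S_k$, of which there are fewer than $n^6$. Hence $S$
and $S-S$ are disjoint, and $\sum_{x\in S-S}|\widehat\nu_0(x)|<\infty$.
Subtracting from $\nu_0$ the measure with the real density
$\sum_{x\in S-S}\widehat\nu_0(x)e(x\theta)$ gives the required $\nu$.
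\end{proof}

The minimax argument gives neither a rule nor a horizon. For the powers we can
supply both.

\begin{proposition}\label{p:rate}
For every integer $\ell\ge2$ there is a constant $C$ such that for every
$N\ge2$ an explicit rule whose lags are $\ell$-th powers guarantees
$\E[K_T]\le1/N$ for all $T\ge\exp(N^{C})$, against every rainmaker.
\end{proposition}

\begin{proof}
We use Weyl's inequality in the following form (Green and Tao 2012,
Proposition 4.3). There is $C_0\ge1$, depending only on $\ell$, such that if
$0<\delta\le1/4$ and $|\avg_{n\le M}e(n^\ell\theta)|\ge\delta$, then
$\|r\theta\|\le R/M^{\ell}$ for some positive integer
$r\le R:=\lceil\delta^{-C_0}\rceil$.

Take $\delta:=N^{-2}$, $J:=N^4$, and $Q:=R!$. For $j=1,\dots,J$ put
\[
M_j:=Q^{2(J-j)},\qquad F_j:=\{(Q^jn)^\ell:1\le n\le M_j\},\qquad
Z^j_t:=\avg_{s\in F_j}a_{t-s}.
\]
On day $t$ the rule draws $j$ uniformly and rounds $Z^j_t$.

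Let $w_j(\theta):=\avg_{s\in F_j}e(-s\theta)$. If $|w_j(\theta)|\ge\delta$, then
$\|rQ^{j\ell}\theta\|\le R/M_j^\ell$ for some $r\le R$. Every $s\in F_i$ with
$i>j$ is $rQ^{j\ell}$ times an integer that is at most $(M_j/Q)^\ell$, and so it
satisfies $\|s\theta\|\le R/Q\le\delta$. Thus, for each $\theta$ and all but at
most one $j$, either $|w_j(\theta)|<\delta$ or $\|s\theta\|\le\delta$ for all
$s\in F_j$. Therefore
\[
\avg_j\ \avg_{s\in F_j}|w_j(\theta)|^2\,|e(s\theta)-1|^2
\le\frac4J+40\delta^2=\frac{44}{N^4}.
\]
For any stationary $P$, integrating this against the spectral measure, whose
mass is at most one, gives
$\avg_j\avg_{s\in F_j}\E[(Z^j_s-Z^j_0)^2]\le44/N^4$.

Given signs $\varphi(d)$, the function $\Phi:=\sum_d\varphi(d)\rho_d$ is
$2N$-Lipschitz. By stationarity,
\[
\E[\Phi(Z^j_0)(a_0-Z^j_0)]=\avg_{s\in F_j}\E\big[a_0(\Phi(Z^j_0)-\Phi(Z^j_s))\big].
\]
Averaging over $j$ and using (\ref{eq:round}) yields
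$\beta(\pi)\le1/N+2N\sqrt{44}/N^2\le15/N$. The lags are at most
$L:=Q^{2J\ell}=\exp(N^{O(1)})$, and by (\ref{eq:guarantee}) we have
$\E[K_T]\le18/N$ once $T\ge\max\{NL,2N^3\}$. It remains to replace $N$ with
$18N$.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} \emph{(a)} We do not have an explicit criterion that
covers every set $S$. Theorem \ref{th:mm} is exact, but it refers to all
stationary processes. The Fourier conditions of Theorems \ref{th:cal} and
\ref{th:no} have been shown to meet only as in Theorem \ref{th:class}, and
Theorem \ref{th:sep} rules out the most natural candidate. Nor do we claim that
the horizon in Proposition \ref{p:rate} is of the right order.

\emph{(b)} That the squares are calibrating implies the theorem of Furstenberg
(1977) and S\'ark\"ozy (1978) that a set of integers with no square difference
has density zero. More precisely, if $\varepsilon$ is guaranteed at the horizon
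$T$, then every $A\subset\{1,\dots,T\}$ with no difference in $S$ has
$|A|\le3\sqrt\varepsilon\,T$. Indeed, when it never rains $K_T$ is the average
forecast, so in expectation at most $\sqrt\varepsilon\,T$ forecasts exceed
$\sqrt\varepsilon$. When it rains exactly on $A$, the forecasts on the days in
$A$ stay the same. Summing $G(d)$ over $d\le\sqrt\varepsilon$ then gives
$\varepsilon\ge|A|/T-2\sqrt\varepsilon$. A horizon that is polynomial in $N$
would thus yield a power saving in that theorem.

\emph{(c)} Theorems \ref{th:mm} and \ref{th:cal} hold for any finite number of
outcomes, with the same proofs: the seasonal part of each coordinate is
estimated and rounded separately. By Foster and Vohra (1997), players who
best-reply to such forecasts generate approximate correlated equilibria. They
can do so while seeing only the play of $1,8,27,\dots$ periods ago.

\emph{(d)} If the forecaster also recalls her own forecasts, then the last two
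days suffice for any accuracy, with no calendar and no stored randomness. She
can write notes in the low-order digits, provided that the calibration score,
which conditions on these digits too, cannot read them. For this we use inner
products, as in Chor and Goldreich (1988). Take a rule for $S=\{1,2,\dots\}$
with bias at most $\varepsilon$ and lags at most $L$. Label the weather records
of length $L$ by distinct nonzero elements of a prime field $\mathbb F_p$, and
let $m_t$ be the label on day $t$. She draws $d_t$ by the rule and,
independently, $x_t$ uniformly from
$\{x\in\mathbb F_p^n:\langle x_{t-1},x\rangle=m_t\}$, starting from fixed
$x_{-1},x_0$ with $\langle x_{-1},x_0\rangle=m_0$. She announces a number within
$\varepsilon$ of $d_t$ that identifies $(d_t,x_t)$. On the next day the last two
forecasts give $m_t$, which together with $a_t$ gives $m_{t+1}$.

Fix $\varphi:D\times\mathbb F_p^n\to\{-1,1\}$, and let
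$\widehat\varphi(d,\cdot)$ be its normalized Fourier transform in $x$. The
conditional mean of $\varphi(d,x_t)$ differs from $\widehat\varphi(d,0)$ by at
most $\sum_{\lambda\ne0}|\widehat\varphi(d,\lambda x_{t-1})|$. One day earlier
this bound has conditional mean at most $p^{2-n/2}$, because no value of
$x_{t-1}$ has probability above $p^{1-n}$, and
$\sum_y|\widehat\varphi(d,y)|\le p^{n/2}$. By (\ref{eq:guarantee}) and the
strong law for martingales, almost surely
\[
\limsup_T\frac1T\sum_{t\le T}\varphi(d_t,x_t)(a_t-c_t)
\le2\varepsilon+|D|\,p^{2-n/2}.
\]
Now $K_T$ is the maximum of these averages over the finitely many $\varphi$, so
$\limsup_TK_T\le3\varepsilon$ when $n$ is large. We do not know whether one day
suffices.

\emph{(e)} Chandgotia and Weiss (2021) study the sets of lags from which every
process of zero entropy can be predicted exactly, also by means of Gaussian
processes and van der Corput sets. Calibration asks for less than exact
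prediction, but asks for it against all processes.

\section*{References}

\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}

\item Alon, N. and Y. Roichman (1994), ``Random Cayley Graphs and Expanders,''
\emph{Random Structures and Algorithms} 5, 271--284.

\item Boshernitzan, M., G. Kolesnik, A. Quas, and M. Wierdl (2005), ``Ergodic
Averaging Sequences,'' \emph{Journal d'Analyse Math\'ematique} 95, 63--103.

\item Bourgain, J. (1987), ``Ruzsa's Problem on Sets of Recurrence,''
\emph{Israel Journal of Mathematics} 59, 150--166.

\item Chandgotia, N. and B. Weiss (2021), ``Predictive Sets,'' \emph{Stochastics
and Dynamics} 21.

\item Chor, B. and O. Goldreich (1988), ``Unbiased Bits from Sources of Weak
Randomness and Probabilistic Communication Complexity,'' \emph{SIAM Journal on
Computing} 17, 230--261.

\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and
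P. Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential
Calibration,'' \emph{STOC 2025}; arXiv:2406.13668.

\item Fan, K. (1953), ``Minimax Theorems,'' \emph{Proceedings of the National
Academy of Sciences} 39, 42--47.

\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts,
Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109,
271--293.

\item Foster, D. P. and R. V. Vohra (1997), ``Calibrated Learning and Correlated
Equilibrium,'' \emph{Games and Economic Behavior} 21, 40--55.

\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.

\item Furstenberg, H. (1977), ``Ergodic Behavior of Diagonal Measures and a
Theorem of Szemer\'edi on Arithmetic Progressions,'' \emph{Journal d'Analyse
Math\'ematique} 31, 204--256.

\item Green, B. and T. Tao (2012), ``The Quantitative Behaviour of Polynomial
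Orbits on Nilmanifolds,'' \emph{Annals of Mathematics} 175, 465--540.

\item Hart, S. (2025), ``Calibrated Forecasts: The Minimax Proof,'' in
\emph{Matching, Dynamics and Games for the Allocation of Resources}, Springer;
first posted on arXiv in 2022.

\item Kakade, S. M. and D. P. Foster (2008), ``Deterministic Calibration and
Nash Equilibrium,'' \emph{Journal of Computer and System Sciences} 74, 115--130.

\item Kamae, T. and M. Mend\`es France (1978), ``Van der Corput's Difference
Theorem,'' \emph{Israel Journal of Mathematics} 31, 335--342.

\item K\v{r}\'{\i}\v{z}, I. (1987), ``Large Independent Sets in Shift-Invariant
Graphs,'' \emph{Graphs and Combinatorics} 3, 145--158.

\item Kuhn, H. W. (1953), ``Extensive Games and the Problem of Information,'' in
\emph{Contributions to the Theory of Games II}, Princeton University Press,
193--216.

\item Lehrer, E. and E. Solan (2009), ``Approachability with Bounded Memory,''
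\emph{Games and Economic Behavior} 66, 995--1004.

\item Noarov, G. (2026), ``Optimal Sequential Calibration,'' arXiv:2612.31356.

\item Qiao, M. and G. Valiant (2021), ``Stronger Calibration Lower Bounds via
Sidestepping,'' \emph{STOC 2021}; arXiv:2012.03454.

\item Ruzsa, I. Z. (1984), ``Connections between the Uniform Distribution of a
Sequence and Its Differences,'' in \emph{Topics in Classical Number Theory},
North-Holland, 1419--1443.

\item S\'ark\"ozy, A. (1978), ``On Difference Sets of Sequences of Integers I,''
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 31, 125--149.

\item Vinogradov, I. M. (1954), \emph{The Method of Trigonometrical Sums in the
Theory of Numbers}, Interscience.

\item Weyl, H. (1916), ``\"Uber die Gleichverteilung von Zahlen mod.\ Eins,''
\emph{Mathematische Annalen} 77, 313--352.

\item Zou, Z. (2026), ``The Exponent of Sequential Calibration Against Adaptive
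and Oblivious Adversaries,'' arXiv:2612.26869.

\end{list}

\end{document}
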